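# Diversity Governs the Size of Coresets for the Laplacian Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplacian loss of a weighted set $P\subset\mathbb R^d$ at a query $x$ is $\sum_p w(p)e^{-\|p-x\|}$. Tukan et al. (2023) gave coresets with relative error $\varepsilon$ at every query when $P$ lies in the unit ball. We ask what determines the coreset size when the data is unrestricted. The answer is the *diversity* $t$ of the data, an effective number of points introduced in ecology. Every weighted set has a coreset of size $\tilde O(t\min\{\sqrt d/\varepsilon,1/\varepsilon^2\})$, and for $d\ge2$ this is worst-case optimal in all three parameters up to logarithmic factors. The bound does not depend on the number of points, their diameter or their weights. Its dimension-free part is attained by sampling inversely to the density, and extends to a class of log-convex kernels and to radial basis function networks of any width. The main step is a polylogarithmic bound on the factorization norm of the kernel after normalization by the data.

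## 1 Introduction

A radial basis function network computes a linear combination of neurons $p\mapsto\rho(\|p-c\|)$. To train it on a subset of the data, one must first preserve the total response of a single neuron,
$$F(x)=\sum_{p\in P}w(p)\,\rho(\|p-x\|),$$
wherever its center $x$ may move.

**Coresets for radial losses.** A coreset is a reweighted subset that preserves $F$ up to a factor $1\pm\varepsilon$. Tukan et al. (2023) studied coresets for data in the unit ball and found a contrast between two kernels. Their Gaussian coreset needs bounded queries. Their coreset for the Laplacian $\rho(r)=e^{-r}$ serves every $x\in\mathbb R^d$, and has size $O(\sqrt n\,d^{1.25}\varepsilon^{-2}\log(nd/\delta))$ for $n$ points and failure probability $\delta$.

**The role of the unit ball.** Some assumption is necessary, since $n$ widely separated points must all be kept. However, scaling data into the unit ball also widens the kernel until it sees the data as one cluster. A radius bound is also destroyed by a single outlier.

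**We therefore ask: which feature of the data, in place of its radius, determines the size of a coreset that serves every query?**

**Diversity.** The answer is
$$t=t(P,w)=\sum_{p\in P}\frac{w(p)}{F(p)}.$$
This is the diversity of order zero of Leinster and Cobbold (2012). For equal weights and the Laplacian kernel it is the *spread* of Willerton (2015). It lies between $1$ and $n$, and is close to $k$ for $k$ tight, distant clusters.

### 1.1 Our Contributions

(i) We show that sampling $\tilde O(t/\varepsilon^2)$ points with probability proportional to $w(p)/F(p)$ gives a coreset for all queries, in any dimension. This covers the kernels $e^{-r^\beta}$ and $(1+r^\beta)^{-\alpha}$ for $0<\beta\le1$ and $\alpha>0$; see Theorem 3.5.

(ii) For the Laplacian loss, we determine the optimal size in terms of $t$, $d\geq 2$ and $\varepsilon$. It is $\tilde\Theta(t\min\{\sqrt d/\varepsilon,1/\varepsilon^2\})$; see Theorems 3.2 and 3.6.

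(iii) For *every* bounded domain, we show that the worst-case coreset size at constant $\varepsilon$ is its maximum diversity, up to logarithmic factors. For high-dimensional balls of radius $R\geq 1$ the Laplacian size is $\tilde\Theta(e^{\sqrt2R}/\varepsilon^2)$; see Corollary 3.7.

(iv) We obtain one subset for networks of all widths and centers; see Section 4.

### 1.2 Related Work

Sensitivity sampling (Langberg and Schulman, 2010; Braverman et al., 2016) gives coresets of size roughly $t d'/\varepsilon^2$, where $t$ is the total sensitivity and $d'$ is a VC dimension that grows with $d$. Tukan et al. (2023) use this framework. Computing the sensitivities exactly, as we do in Lemma 2.3, is elementary and already removes their factor $\sqrt n$. Our main work is to remove $d'$, and to improve the dependence on $\varepsilon$, without paying more than one factor of $t$.

For *additive* error, random sampling gives size $O(1/\varepsilon^2)$ (Lopez-Paz et al., 2015). Phillips and Tai (2020) obtain $O(\sqrt{d\log(1/\varepsilon)}/\varepsilon)$ by discrepancy and prove nearly matching lower bounds. Bozzai and Rothvoss (2023) reduce the logarithm for bounded data or fixed dimension. These results give relative error only at queries whose normalized loss exceeds a threshold, and their size grows with its inverse. Since $F$ vanishes at infinity, no threshold covers all queries. The attention coresets of Liberty et al. (2026) assume bounded data and queries.

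Closest in technique are Charikar et al. (2024), who adapt feature maps to the data to reduce a factorization norm. They obtain a relative-error data structure for kernels with polynomial decay. It uses at least linear space and answers different queries from different subsets.

**On diversity.** Maximum diversity, a relative of the magnitude of a metric space, is studied by Leinster and Meckes (2016). Inverse-density sampling has been used for data selection by Coleman et al. (2022) and Sachdeva et al. (2024). We are not aware of an earlier link between diversity and the size of relative-error coresets.

## 2 Preliminaries

A weighted set is a finite set $P\subset\mathbb R^d$ with weights $w:P\to(0,\infty)$. Norms are Euclidean, and $C$ denotes absolute constants. The notation $\tilde O$ hides a fixed power of $\log(3t/\varepsilon\delta)$, where $t$ is the relevant bound on the diversity and $\delta=1/2$ in existence statements.

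**Definition 2.1 (Admissible kernel).** A function $\rho:[0,\infty)\to(0,1]$ is *admissible* if $\ln\rho$ is convex and, for some probability measure $\pi$ on $[0,\infty)$,
$$\kappa(r):=\sqrt{\rho(r)}=\int e^{-ur^2}\pi(du).$$

The kernels in contribution (i) are log-convex, and their square roots are standard Gaussian mixtures. An admissible $\rho$ is continuous and nonincreasing, with $\rho(0)=1$. Log-convexity says that
$$r\mapsto\rho(r+h)/\rho(r)\ \text{ is nondecreasing for each }h\ge0.\tag{1}$$
In particular, $\rho(r+h)\ge\rho(r)\rho(h)$. Throughout, $\rho$ is admissible unless stated otherwise.

**Definition 2.2 ($\varepsilon$-coreset).** For $S\subseteq P$ and $v:S\to(0,\infty)$, let $F_v(x)=\sum_{p\in S}v(p)\rho(\|p-x\|)$. The pair $(S,v)$ is an *$\varepsilon$-coreset* if $|F_v(x)-F(x)|\le\varepsilon F(x)$ for all $x\in\mathbb R^d$.

**Sensitivities.** The sensitivity of $p$ is $s(p)=\sup_x w(p)\rho(\|p-x\|)/F(x)$. The *maximum diversity* of a bounded set $K$ is
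$$D(K)=\sup_\mu\Big(\sum_{p,q}\mu(p)\mu(q)\rho(\|p-q\|)\Big)^{-1},$$
where $\mu$ ranges over finitely supported probability measures on $K$.

**Lemma 2.3.** *(i) We have $s(p)=w(p)/F(p)$, so the total sensitivity is $t$. (ii) If $P\subseteq K$, then $t\le D(K)$. (iii) A ball of radius $R$ has maximum diversity at most $1/\rho(\sqrt2R)$.*

*Proof.* (i) By (1) and the triangle inequality, $\rho(\|x-q\|)\ge\rho(\|x-p\|)\rho(\|p-q\|)$. Hence $F(x)\ge\rho(\|x-p\|)F(p)$, with equality at $x=p$.

(ii) This is a case of the theorem of Leinster and Meckes (2016). For a direct proof, the bound $2/(F(p)F(q))\le F(p)^{-2}+F(q)^{-2}$ gives $\sum_{p,q}s(p)s(q)\rho(\|p-q\|)\le t$. Now take $\mu=s/t$.

(iii) Independent $p,q\sim\mu$ satisfy $\mathbb E\|p-q\|^2\le2R^2$. Apply Jensen's inequality to the convex nonincreasing function $\rho$. ∎

**The factorization norm.** For a finite matrix $M$, let $\gamma_2(M)$ be the least $\Gamma$ such that $M(x,p)=\langle b_x,a_p\rangle$ for vectors with $\|a_p\|\le1$ and $\|b_x\|\le\Gamma$. For matrices with at most $m\ge2$ columns we write $\ell=1+\lceil\log_2m\rceil$.

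## 3 Method

> **Algorithm 1:** Coreset$(P,w,m)$
>
> 1. For each $p\in P$, set $s(p):=w(p)/F(p)$. Set $t:=\sum_ps(p)$.
> 2. Draw $m$ independent points, choosing $p$ with probability $s(p)/t$.
> 3. For each draw of $p$, add $tF(p)/m$ to $v(p)$.
> 4. Return the set $S$ of drawn points and the weights $v$.

**Overview of Algorithm 1.** The algorithm is sensitivity sampling with exact sensitivities, which take $O(n^2d)$ time to compute. Its analysis uses the *normalized kernel*
$$H(x,p)=\frac{F(p)\,\rho(\|x-p\|)}{F(x)}\in(0,1].$$
For every $x$ and every sample $p_1,\dots,p_m$,
$$\sum_{p\in P}s(p)H(x,p)=1,\qquad\frac{F_v(x)}{F(x)}=\frac tm\sum_{i=1}^mH(x,p_i).\tag{2}$$
Thus relative error for $\rho$ is additive error for $H$. The difficulty is that $H$ depends on the data, is not symmetric, and need not decay with distance. A heavy point influences $H$ arbitrarily far away, and our lower bound exploits this.

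### 3.1 Analysis

#### 3.1.1 Lower bounds on the coreset size

The first claim adapts the lower bound idea of Phillips and Tai (2020) to arbitrary weights.

**Claim 3.1.** *Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, let $\xi\in\mathbb R^k$, and put $E(y)=\sum_i\xi_ie^{-\|y-e_i\|}$. Some unit vector $y$ satisfies $E(y)-E(-y)\ge e^{-2}\|\xi\|$.*

*Proof.* Assume $\xi\ne0$ and take $y=\xi/\|\xi\|$. The function $f(u)=e^{-\sqrt{2-2u}}$ has derivative at least $e^{-2}/2$ on $[-1,1)$. Hence
$$E(y)-E(-y)=\sum_i\xi_i\big(f(y_i)-f(-y_i)\big)\ge e^{-2}\sum_i\xi_iy_i=e^{-2}\|\xi\|.\qquad∎$$

**Theorem 3.2.** *Let $\rho(r)=e^{-r}$ and $0<\varepsilon\le1/60$.*

*(i) For all $d\ge2$ and $t\ge3$, some weighted set in $\mathbb R^d$ of diversity at most $t$ requires $\varepsilon$-coresets of size $\Omega(t\min\{\sqrt d/\varepsilon,1/\varepsilon^2\})$.*

*(ii) For all $R\ge1$ and sufficiently large $d$, some set in the ball of radius $R$ requires size $\Omega(e^{\sqrt2R}/\varepsilon^2)$.*

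*Proof.* (i) Set
$$k=\min\{d-1,\lfloor(60\varepsilon)^{-2}\rfloor\},\qquad J=\lfloor1/(60\varepsilon\sqrt k)\rfloor,\qquad N=\lfloor t/3\rfloor.$$
We work in $\mathbb R\times\mathbb R^k$ and let $T\to\infty$ with these parameters fixed. For each $c\in[N]$, place a point of weight $1$ at $(cT^2,0)$. For $j\in[J]$ and $i\in[k]$, place a point $p_{cji}=(cT^2+jT,e_i)$ of weight $e^{-jT}/(Jk)$.

Consider $x=(cT^2+jT,y)$ with $\|y\|\le1$, and any weights $0\le u\le Bw$ with $B$ independent of $T$. Uniformly in $u$ and $y$,
$$e^{jT}F_u(x)=a_{cj}(u)+\sum_ie^{jT}u(p_{cji})e^{-\|y-e_i\|}+o(1),\tag{3}$$
where $a_{cj}(u)$ does not depend on $y$. Indeed, a point with the same $c$ and level $j'<j$ is at distance $(j-j')T+O(1/T)$ from $x$; here the heavy point has level $0$. Later levels and other values of $c$ contribute $o(1)$.

For $u=w$ we have $a_{cj}=1+(j-1)/J$, so (3) lies in $[1-o(1),2+o(1)]$. The diversity is therefore at most $N(2+o(1))\le t$.

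Let $v$ be the weights of an $\varepsilon$-coreset, extended by zero. Since $v(p)\le F_v(p)\le2F(p)\le5Jk\,w(p)$, equation (3) applies to $v$. Fix $c,j$ and put $\xi_i=e^{jT}(v-w)(p_{cji})$. Comparing the errors at $y$ and $-y$ cancels the terms $a_{cj}$, so Claim 3.1 gives $e^{-2}\|\xi\|\le4\varepsilon+o(1)$.

If more than half of these $k$ points were omitted, then $\|\xi\|\ge1/(J\sqrt{2k})\ge42\varepsilon$. This contradicts the last bound for large $T$. The coreset thus has at least $NJk/2\ge N\sqrt k/(240\varepsilon)$ points.

(ii) Let $N=\lceil e^{\sqrt2R}\rceil$ and $k=\lfloor(60\varepsilon)^{-2}\rfloor$. Take orthonormal vectors $f_c,e_{ci}$ for $c\in[N]$, $i\in[k]$, and give unit weight to each point $\sqrt{R^2-1}\,f_c+e_{ci}$.

Consider a query $\sqrt{R^2-1}\,f_c+y$, where $y$ is a unit vector in the span of $e_{c1},\dots,e_{ck}$. It is at distance exactly $\sqrt2R$ from every point of the other clusters, so its loss is at most $2k$. As before, Claim 3.1 gives $e^{-2}\|\xi\|\le4\varepsilon k$ for the weight changes $\xi$ in cluster $c$. Omitting more than half of the cluster would give $\|\xi\|\ge\sqrt{k/2}\ge42\varepsilon k$, a contradiction. ∎

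**Theorem 3.3.** *Let $K$ be bounded, $\varepsilon\in(0,1)$ and $D'<D(K)$. Some weighted set in $K$ requires $\varepsilon$-coresets of size at least $\frac{1-\varepsilon}{1+\varepsilon}D'$.*

*Proof.* Choose a finite subset of $K$ on which the minimum $\mathcal E$ of $\sum_{p,q}w(p)w(q)\rho(\|p-q\|)$ over probability vectors $w$ is below $1/D'$. Let $(P,w)$ be a minimizer restricted to its support. First-order optimality gives $F=\mathcal E$ on $P$. A coreset therefore has $v(p)\le(1+\varepsilon)\mathcal E$. On the other hand,
$$\mathcal E\sum_pv(p)=\sum_pv(p)F(p)=\sum_qw(q)F_v(q)\ge(1-\varepsilon)\mathcal E.$$
Dividing the two bounds proves the theorem. ∎

#### 3.1.2 Small diversity gives small coresets

Both upper bounds follow from one structural result. The proofs are in Appendix B.

**Theorem 3.4 (Factorization).** *For every weighted set, every finite submatrix of $\sqrt{H(x,p)}$ with at most $m$ columns has $\gamma_2\le C\ell^5$.*

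The proof has two parts. An exact identity reduces an arbitrary data set to a single heavy point. The resulting fixed kernel is then decomposed by the directions in which that point sees the data.

**Theorem 3.5 (Dimension-free coreset).** *Let $\varepsilon,\delta\in(0,1)$ and $m=\lceil Ct\varepsilon^{-2}\ln^{11}(3t/\varepsilon\delta)\rceil$. Algorithm 1 returns an $\varepsilon$-coreset with probability at least $1-\delta$.*

**Theorem 3.6 (Coreset for the Laplacian loss).** *For $\rho(r)=e^{-r}$ and $\varepsilon\in(0,1)$, every weighted set in $\mathbb R^d$ has an $\varepsilon$-coreset of size*
$$O\big(t\,\min\{\sqrt d/\varepsilon,\ 1/\varepsilon^2\}\,\ln^{11}(3t/\varepsilon)\big).$$

Combining the bounds with Lemma 2.3 gives the following.

**Corollary 3.7.** *The worst-case $\varepsilon$-coreset size for data in a bounded set $K$ lies between $\frac{1-\varepsilon}{1+\varepsilon}D(K)$ and $\tilde O(D(K)/\varepsilon^2)$. For the Laplacian loss, $\varepsilon\le1/60$, and balls of radius $R\ge1$ in unrestricted dimension, it is $\tilde\Theta(e^{\sqrt2R}/\varepsilon^2)$.*

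In the last bound, the hidden factor is polynomial in $R+\log(1/\varepsilon)$.

**The range $\beta\le1$ is sharp.** Let $\rho(r)=e^{-r^\beta}$ with $\beta>1$, which includes the Gaussian. Any $n$ points on the unit circle have diversity at most $e^{2^\beta}$. Yet the share of $p$ in $F(Tp)$ tends to $1$ as $T\to\infty$, so every point must be kept.

## 4 Radial Basis Function Networks

Give each point a label $y(p)\in\mathbb R$. For a network $\phi(p)=\sum_{i=1}^L\alpha_i\rho(\|p-c_i\|)$, let $\bar\phi$ be the network with coefficients $|\alpha_i|$. Write $D_2(K)$ for the maximum diversity of $K$ under the kernel $\rho^2$. For the Laplacian, this is $D(2K)$.

**Theorem 4.1.** *Let $P\subseteq K$ and $\varepsilon,\delta\in(0,1)$. An importance sample $(S,v)$ of size $\tilde O(D_2(K)/\varepsilon^2)$ satisfies the following with probability at least $1-\delta$. For all widths, centers and real coefficients,*
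$$\Big|\sum_Sv\,(y-\phi)^2-\sum_Pw\,(y-\phi)^2\Big|\le\varepsilon\sum_Pw\,(|y|+\bar\phi)^2.$$
*Moreover, $\sum_Sv\,\phi^2\in(1\pm\varepsilon)\sum_Pw\,\phi^2$ whenever all $\alpha_i\ge0$.*

For Gaussian networks, Tukan et al. (2023) control the analogous quadratic term up to a factor $L$. We avoid that loss by preserving every product of two neurons.

**Signed coefficients.** The second statement fails for signed Laplacian networks, even of width two. Take $n$ points on a line in the plane, a unit normal $e$, and $p\in P$. As $h\downarrow0$, the network
$$\phi(q)=e^{-\|q-p\|}-e^{-\|q-p-he\|}$$
equals $h+O(h^2)$ at $p$ and is $O(h^2)$ at the other points. Relative error therefore requires keeping every $p$.

## 5 Advantages of the Method

**Robustness to outliers.** Diversity is subadditive under unions, because adding points only increases $F$. For the Laplacian loss, a set covered by $k$ unit balls has $t\le e^{\sqrt2}k<4.2k$, however far apart the balls are.

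**Only distances matter.** The scores depend only on the weights and pairwise distances. They are computed once and serve every accuracy, and their sum tells the user how many samples suffice.

## 6 Conclusion and Future Work

Diversity determines the worst-case size of Laplacian coresets up to logarithmic factors. This is optimality over all sets of a given diversity, or in a given domain; an individual set may have a smaller coreset.

Two questions remain. First, is $O(t/\varepsilon^2)$ attainable? We have not optimized the logarithms, but our method cannot remove them all. For collinear data, $\sqrt H$ can approach the triangular all-ones matrix, whose factorization norm is $\Theta(\log m)$. Second, our proof of the $\sqrt d/\varepsilon$ bound uses exponentially many queries in $d$. Can that coreset be constructed in polynomial time?

## Appendix A: Coreset Constructions

All matrices are finite and have at most $m$ columns. Functions of a matrix act entrywise, and $\circ$ is the entrywise product. We use these standard facts (Lee et al., 2008; Matoušek et al., 2020):

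- $\gamma_2$ is a norm. It does not increase when rows or columns are deleted, repeated or scaled by numbers in $[0,1]$.
- $\gamma_2(M)\le\sqrt m\max|M(x,p)|$, and $\gamma_2(M\circ M')\le\gamma_2(M)\gamma_2(M')$.
- The norm of a block-diagonal matrix is the largest norm of a block.
- If $A$ is a matrix of squared Euclidean distances, then $\gamma_2(e^{-A})\le1$.

We also use two published theorems.

**Theorem A.1** (Banaszczyk, 1998; see Matoušek et al., 2020). *If $M$ has $N$ rows, some sign vector $\sigma$ satisfies $\|M\sigma\|_\infty\le C\gamma_2(M)\sqrt{\ln 2N}$.*

**Theorem A.2** (Tropp, 2012). *For symmetric $m\times m$ matrices $M_i$ with $\|\sum_iM_i^2\|_{\rm op}\le\nu$ and independent uniform signs $\sigma_i$,*
$$\Pr\Big[\Big\|\sum_i\sigma_iM_i\Big\|_{\rm op}\ge z\Big]\le2m\,e^{-z^2/2\nu}.$$

Integrating this tail bounds the $L^q$ norm by $C\sqrt{\nu q}$ for $q\ge\ln2m$. The next lemma combines the symmetrization argument of Rudelson (1999) with a ridge term, as in ridge leverage sampling (Alaoui and Mahoney, 2015).

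**Lemma A.3 (Sampling).** *Let $X$ be countable, let $s:P\to(0,\infty)$ have sum $t$, and let $H:X\times P\to[0,\infty)$ satisfy $\sum_ps(p)H(x,p)=1$ for all $x$. Suppose that every finite submatrix of $\sqrt H$ with at most $m$ columns has $\gamma_2\le\Gamma$. Draw $p_1,\dots,p_m$ independently from $s/t$. If $m\ge Ct\Gamma^2\varepsilon^{-2}\ln(2m/\delta)$, then with probability at least $1-\delta$,*
$$Z:=\sup_x\Big|\frac tm\sum_iH(x,p_i)-1\Big|\le\varepsilon.$$

*Proof.* Put $q=\ln(2m/\delta)$ and $\lambda=m/(t\Gamma^2)$. We bound $\|Z\|_{L^q}$. By monotone convergence we may assume that $X$ is finite.

Condition on the sample and write $\sqrt{H(x,p_i)}=\langle b_x,a_i\rangle$, with $\|a_i\|\le1$ and $\|b_x\|\le\Gamma$. After projecting onto the span of the $a_i$, all vectors lie in $\mathbb R^m$. Let
$$B=\lambda I+\sum_ia_ia_i^\top,\qquad u_i=B^{-1/2}a_i.$$
Then $\|u_i\|^2\le1/\lambda$ and $\sum_iu_iu_i^\top\preceq I$, so $\sum_i(u_iu_i^\top)^2\preceq I/\lambda$. For all signs $\sigma_i$ and all $x$,
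$$\frac tm\Big|\sum_i\sigma_iH(x,p_i)\Big|\le\Big\|\sum_i\sigma_iu_iu_i^\top\Big\|_{\rm op}\cdot\frac tm\,b_x^\top Bb_x\le\Big\|\sum_i\sigma_iu_iu_i^\top\Big\|_{\rm op}(2+Z).$$
Symmetrization and Theorem A.2 now give
$$\|Z\|_{L^q}\le C\sqrt{q/\lambda}\,\big(2+\|Z\|_{L^q}\big).$$
With a large enough constant in the hypothesis, this implies $\|Z\|_{L^q}\le\varepsilon/e$. Markov's inequality gives $\Pr[Z>\varepsilon]\le e^{-q}\le\delta$. ∎

## Appendix B: Proofs of the Main Theorems

### B.1 Proof of Theorem 3.4

Call a function *V-shaped* if it is nonincreasing up to some point and nondecreasing afterwards.

**Claim B.1.** *Let $M$ have entries in $[0,1]$, and fix an order of its columns. If all rows are nonincreasing, or all are nondecreasing, then $\gamma_2(M)\le\ell$. If all rows are V-shaped, then $\gamma_2(M)\le2\ell$. The same bounds hold with rows and columns exchanged.*

*Proof.* Each prefix of $[m]$ is a disjoint union of at most $\ell$ dyadic intervals, and each index lies in $\ell$ dyadic intervals. Thus a $0/1$ matrix with nested row supports has norm at most $\ell$. Nested column supports imply nested row supports, so the bound covers that case too. For monotone $M$, apply it to $M=\int_0^1\mathbf 1[M>z]\,dz$. A V-shaped matrix is the sum of two monotone ones, obtained by cutting at the turning points. ∎

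**Claim B.2.** *If $A$ is a matrix of squared Euclidean distances, then $\gamma_2(A\circ e^{-A})\le4\ell$.*

*Proof.* Let $Y(z)$ be the Taylor polynomial of degree $\ell$ of $e^{-(1+z)A}$ at $z=0$. Since $e^{-a}a^j/j!\le1$ for $a\ge0$, its entrywise error for $|z|\le1/2$ is at most $2^{-\ell}\le1/m$. Hence $\gamma_2(Y(z))\le2$ on this interval.

By Bernstein's inequality, a real polynomial $f$ of degree at most $\ell$ satisfies $|f'(0)|\le2\ell\max_{|z|\le1/2}|f(z)|$. Apply this to $Y$ composed with a norming functional for $Y'(0)=-A\circ e^{-A}$. ∎

**Reduction to a single point.** Define
$$\Psi(x,p)=\frac{\kappa(\|p\|)\,\kappa(\|x-p\|)}{\kappa(\|x\|)}.$$
This is the formula for $\sqrt H$ when $F$ comes from one point at the origin.

**Lemma B.3.** *For any finite set of rows and at most $m$ columns, in any dimension, $\gamma_2(\Psi)\le C\ell^5$.*

*Proof of Theorem 3.4, assuming Lemma B.3.* For each $x$, define a probability vector on $P$ by
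$$\nu_x(o)=w(o)\rho(\|x-o\|)/F(x).$$
Substituting the definitions gives $\nu_x(o)\Psi(x-o,p-o)^2=\nu_p(o)H(x,p)$. Take square roots, multiply by $\sqrt{\nu_p(o)}$, and sum over $o$ to obtain
$$\sqrt{H(x,p)}=\sum_{o\in P}\sqrt{\nu_x(o)}\sqrt{\nu_p(o)}\;\Psi(x-o,p-o).\tag{4}$$
For each $o$, Lemma B.3 gives $\Psi(x-o,p-o)=\langle b^o_x,a^o_p\rangle$ with $\|a_p^o\|\le1$ and $\|b_x^o\|\le C\ell^5$. The direct sums $\bigoplus_o\sqrt{\nu_x(o)}\,b^o_x$ and $\bigoplus_o\sqrt{\nu_p(o)}\,a^o_p$ obey the same norm bounds. By (4), they factor $\sqrt H$. ∎

*Proof of Lemma B.3.* By continuity we may perturb the points, adding a dimension if needed, so that they are nonzero and have distinct directions. Write
$$a=\|x\|,\qquad b=\|p\|,\qquad\omega(x,p)=\|x/a-p/b\|,\qquad A=\omega(x,p)^2.$$
Then $\|x-p\|^2=(a-b)^2+abA$. Hence $\Psi=U\circ V$, where
$$U=\frac{\kappa(b)\,\kappa(|a-b|)}{\kappa(a)},\qquad V=\Phi(a,b,A):=\frac{\kappa\big(\sqrt{(a-b)^2+abA}\big)}{\kappa(|a-b|)}.$$
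Property (1) also holds for $\kappa$. So, for fixed $b$, the factor $U$ is nondecreasing in $a\le b$, equals $1$ at $a=b$, and is nonincreasing in $a\ge b$. Claim B.1, applied to $1-U$, gives $\gamma_2(U)\le1+2\ell$. It remains to prove $\gamma_2(V)\le C\ell^4$.

**Step 1: Properties of $\Phi$.** The function $\Phi$ takes values in $(0,1]$ and is symmetric in $a$ and $b$.

For fixed $a$ and $A\in[0,4]$, it is V-shaped in $b$. To see this, write $\Phi=\kappa(r+h)/\kappa(r)$ with $r=|a-b|$. Here $r+h=\|ae-be'\|$ for two fixed unit vectors $e,e'$, so $r+h$ is $1$-Lipschitz in $b$. As $b$ moves away from $a$, the quantity $r$ grows at unit speed, so $h\geq 0$ does not increase. By (1) and the monotonicity of $\kappa$, the ratio does not decrease.

Next, let $\tau_r$ be a random variable with law $e^{-ur^2}\pi(du)/\kappa(r)$. Then
$$\Phi(a,b,A)=\mathbb E\exp\big(-ab\,\tau_{|a-b|}\,A\big).\tag{5}$$
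Since $ze^{-z}\le1$ for $z\geq 0$, this implies
$$|\Phi(a,b,A)-\Phi(a,b,A')|\le|\ln(A/A')|.\tag{6}$$
Also, $\tau_r$ is stochastically nonincreasing in $r$, because increasing $r$ multiplies its density by a decreasing function of $u$.

**Step 2: One window of scales.** Let $\Lambda=(200m^3)^2$. We claim that for each $\alpha>0$ there is a matrix $W_\alpha$ with
$$\gamma_2(W_\alpha)\le C\ell^3,\qquad|W_\alpha-V|\le2/m\ \text{ on all entries with }\alpha\le A\le\Lambda\alpha.\tag{7}$$
Put $T_z(x,p)=\Pr[ab\,\tau_{|a-b|}\le z]$. By Step 1, the rows of $T_z\circ\mathbf 1[b\le a]$ are nonincreasing in $b$. Likewise, the columns of $T_z\circ\mathbf 1[a<b]$ are nonincreasing in $a$. Hence $\gamma_2(T_z)\le2\ell$. By (5),
$$V=\int_0^\infty T_z\circ\big(zA\circ e^{-zA}\big)\,\frac{dz}z.$$
Let $W_\alpha$ be this integral restricted to $[1/(m\Lambda\alpha),\,m/\alpha]$. On the entries in (7), the two omitted parts are at most $1/m$ and $e^{-m}$. By Claim B.2, the integrand has norm at most $8\ell^2$. The interval has measure $\ln(m^2\Lambda)=O(\ell)$ with respect to $dz/z$. This proves (7).

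**Step 3: Splitting the directions.** We separate near and far pairs, in the spirit of Callahan and Kosaraju (1995). Keep $m$ fixed, and let $\Gamma(k)$ be the supremum of $\gamma_2(V)$ over submatrices with at most $k\le m$ columns. Clearly $\Gamma(1)\le1$. It suffices to show
$$\Gamma(k)\le\Gamma(\lfloor k/2\rfloor)+C\ell^3.\tag{8}$$

Let $Q$ be a set of $k\ge2$ columns. Among closed $\omega$-balls centered in $Q$ that contain more than $k/2$ points of $Q$, choose one of least radius. Let $c$ be its center and $g_0>0$ its radius. Set
$$g(y)=\max\{g_0,\omega(y,c)\},\qquad\eta=1/(100m).$$
Link $p,p'\in Q$ if $\omega(p,p')\le\eta(g(p)+g(p'))$, and let $Q_1,Q_2,\dots$ be the connected components.

Each component has at most $k/2$ points. Indeed, $g$ is $1$-Lipschitz, so it changes by a factor of at most $1+3\eta$ along a link, and by less than $2$ within a component. A component with more than $k/2$ points would contain a point $p_0$ of the chosen ball, where $g(p_0)=g_0$. The whole component would then lie within distance $4m\eta g_0<g_0$ of $p_0$. This contradicts the choice of $g_0$.

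Let $X_i$ be the set of rows $x$ with $\omega(x,p)\le\eta g(p)$ for some $p\in Q_i$. These sets are disjoint by the definition of a link. The part of $V$ on $\bigcup_iX_i\times Q_i$ is therefore block-diagonal, and has norm at most $\Gamma(\lfloor k/2\rfloor)$.

Let $N$ be the indicator matrix of the remaining entries. Then $\gamma_2(N)\le2$, and $\omega(x,p)>\eta g(p)$ on the support of $N$.

**Step 4: The remaining entries.** Define $j(y)=\lfloor\log_m(g(y)/g_0)\rfloor$. We approximate $V$ on three regions.

*Region $j(x)\ge j(p)+2$.* Here $\omega(p,c)\le g(p)\le g(x)/m=\omega(x,c)/m$. Thus $\omega(x,p)\in(1\pm1/m)\,\omega(x,c)$. By (6), $V$ is within $4/m$ of the matrix $\Phi(a,b,\omega(x,c)^2)$, whose rows are V-shaped in $b$. The indicator of the region has monotone rows when the columns are ordered by $j(p)$. By Claim B.1, the product of these two matrices has norm at most $2\ell^2$.

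*Region $j(p)\ge j(x)+2$.* The same argument applies to $\Phi(a,b,\omega(p,c)^2)$, whose columns are V-shaped in $a$.

*Region $|j(x)-j(p)|\le1$.* This is the union of three block-diagonal families, one for each value of $j(x)-j(p)$. In a block with $j(p)=j$, every entry in the support of $N$ satisfies
$$\eta g_0m^j<\omega(x,p)\le2g_0m^{j+2}.$$
The two ends differ by a factor $200m^3$. On this block use $W_\alpha$ from (7), with $\alpha=(\eta g_0m^j)^2$. Each family then has norm at most $C\ell^3$.

Adding the three regions gives a matrix $W$ with $\gamma_2(W)\le C\ell^3$ and $|W-V|\le4/m$ on the support of $N$. Therefore
$$\gamma_2(N\circ V)\le2\gamma_2(W)+\sqrt m\cdot4/m\le C\ell^3.$$
This proves (8), and iterating it at most $\ell$ times proves the lemma. ∎

### B.2 Proof of Theorem 3.5

Apply Lemma A.3 with $X=\mathbb Q^d$ and $\Gamma=C\ell^5$, using (2) and Theorem 3.4. The stated value of $m$ satisfies $m\ge Ct\ell^{10}\varepsilon^{-2}\ln(2m/\delta)$ when its constant is large enough. Continuity extends the guarantee to $\mathbb R^d$. ∎

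### B.3 Proof of Theorem 3.6

The $1/\varepsilon^2$ bound is Theorem 3.5. For the other bound we use repeated halving, as in Phillips and Tai (2020). Start with a sample $p_1,\dots,p_m$ that is an $(\varepsilon/2)$-coreset, given by Theorem 3.5 with $\delta=1/2$. Thus $\ell=O(\ln(3t/\varepsilon))$.

**Finitely many queries suffice.** Put $\theta=\ln F(x)$. For $i,j\in[m]$, the condition $H(x,p_i)\ge j/m$ reads $\|x-p_i\|\le c_{ij}-\theta$, where $c_{ij}=\ln(mF(p_i)/j)$. This is equivalent to the two inequalities
$$c_{ij}-\theta\ge0,\qquad(c_{ij}-\theta)^2-\|x-p_i\|^2\ge0.$$
Both are affine in $(x,\theta,\theta^2-\|x\|^2)\in\mathbb R^{d+2}$. The resulting $2m^2$ halfspaces have at most $(2m^2+1)^{d+2}$ membership patterns. Choose one query for each pattern that occurs. Every row $(H(x,p_i))_i$ is then entrywise within $1/m$ of a chosen row.

Since $H=\sqrt H\circ\sqrt H$, Theorem 3.4 gives $\gamma_2(H)\le C\ell^{10}$ on the sample. By Theorem A.1, every index set $I\subseteq[m]$ has signs such that
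$$\sup_{x\in\mathbb R^d}\Big|\sum_{i\in I}\sigma_iH(x,p_i)\Big|\le\Delta:=C\sqrt d\,\ell^{11}.$$

**Halving.** Let $I_0=[m]$, and let $I_{j+1}$ be the smaller sign class of $I_j$. Put $u_j=2^jt/m$. Then $|I_j|\le t/u_j$, and the function $u_j\sum_{i\in I_j}H(x,p_i)$ changes by at most $u_j\Delta$ in step $j$.

Stop at the first $J$ with $u_J\Delta>\varepsilon/4$. The added error is at most $\sum_{j<J}u_j\Delta\le\varepsilon/2$. The points $p_i$ with $i\in I_J$, weighted by $u_JF(p_i)$, therefore form an $\varepsilon$-coreset. Its size is less than $4t\Delta/\varepsilon$. ∎

### B.4 Proof of Theorem 4.1

Let $y_\pm=\max\{\pm y,0\}$. It suffices to preserve the following sums up to a factor $1\pm\varepsilon$, for all $x$ and $x'$:
$$\sum_pw\,y^2,\qquad\sum_pw\,y_\pm\,\rho(\|p-x\|),\qquad F(x,x'):=\sum_pw\,\rho(\|p-x\|)\rho(\|p-x'\|).$$
Both statements of the theorem then follow by expanding the squares and bounding the error term by term. Sums that vanish identically can be ignored.

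We assign a score and a normalized kernel to each of the four families. The first has score $w(p)y(p)^2/\sum wy^2$ and kernel $1$. The next two are the losses of the weighted sets with weights $wy_\pm$. For these we use Lemma 2.3 and Theorem 3.4, extending scores and kernels by zero off the support.

For the last family, take the score $w(p)/F(p,p)$. Its sum is the diversity under the admissible kernel $\rho^2$, and so is at most $D_2(K)$. Take the kernel
$$H_2((x,x'),p)=\frac{F(p,p)\,\rho(\|p-x\|)\,\rho(\|p-x'\|)}{F(x,x')}.$$
With $\nu_{x,x'}(o)=w(o)\rho(\|o-x\|)\rho(\|o-x'\|)/F(x,x')$, the computation behind (4) gives
$$\sqrt{H_2((x,x'),p)}=\sum_o\sqrt{\nu_{x,x'}(o)\,\nu_{p,p}(o)}\;\Psi(x-o,p-o)\,\Psi(x'-o,p-o).$$
Lemma B.3 and the same direct sum show that $\gamma_2(\sqrt{H_2})\le C\ell^{10}$.

Let $s$ be the sum of the four scores. Its total is $t\le1+2D(K)+D_2(K)\le4D_2(K)$. Draw $m$ points from $s/t$, giving weight $tw(p)/(ms(p))$ to each draw of $p$.

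For a family with score $s_*$ and kernel $H_*$, apply Lemma A.3 to $H_*(\cdot,p)s_*(p)/s(p)$, with rational queries and failure probability $\delta/4$. The factor $s_*/s\le1$ does not increase the factorization norm of the square root. Hence $m=\tilde O(D_2(K)/\varepsilon^2)$ suffices. A union bound over the four families and continuity in the queries complete the proof. ∎
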